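# Worst-case event counts for pinning networks with Markovian switching couplings and exponentially decaying thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many events a pinned network spends when its couplings and pinned nodes follow a Markov chain and each node triggers at the threshold $ae^{-bt}$. The graphs are undirected, the inner coupling is the identity, and all nodes refresh their samples at switches. The pinned Laplacians are assumed not all equal and without a common nontrivial invariant subspace. Let $b_1<b_0$ be the first-moment and almost sure decay rates of a linear comparison system. For every Lipschitz QUAD node dynamics, the number of events up to time $T$ is, in probability, at most of order $T$ for $b<b_1$, $T\log T$ for $b=b_1$, and $T^{1/\kappa}$ for $b_1<b<b_0$. Here $\kappa$ is the order of the moment whose decay rate is $b$. For $b>b_0$ the number is at most $e^{(b-b_0+o(1))T}$. On every such network, planar linear oscillators of high enough frequency attain all these bounds from every nonzero initial error. For these nodes, if $b<b_0$ and some mode is slower than the threshold, the shortest threshold-generated inter-event time has order $T^{-1/\kappa}$, even when the count is linear.

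**Keywords:** pinning control; event-triggered rule; Markovian switching; moment Lyapunov exponent; inter-event time

## 1. Introduction

Event-triggered control is meant to save communication and computation in networked systems [1]. In one standard rule, a node is updated when its sampling error reaches $ae^{-bt}$. On a fixed graph, the inter-event times are bounded below if $b$ is smaller than the decay rate of the closed loop [2]. It was observed in [3] that they shrink to zero if $b$ is larger.

Less is known when the graph switches. Adaldo et al. [4] excluded Zeno behavior for pinning control of switching networks and proved a uniform lower bound on inter-event times for static ones. Closest to the present paper, Lu, Han and Chen [5] let a Markov chain drive both the couplings and the pinned set, and allowed modes that do not stabilize the network. Their mean-square stability theorem admits every $b>0$, but their estimate of the expected inter-event time is given only for small $b$. Fast switching with state-dependent thresholds was treated in [6].

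This leaves a basic question: *how many events does the rule cost for a given $b$?* A randomly switched network has no single decay rate with which to compare $b$. Its slowest mode, each of its moments and its typical path decay at different rates.

We answer the question in the worst case over the node dynamics. The answer involves the rate $b_\infty$ of the slowest mode, the first-moment rate $b_1$, and the almost sure rate $b_0$. The mean-square rate, on which the usual stability conditions rest, does not mark a change in the order of the count.

| Range of $b>0$ | Events up to time $T$ | Shortest threshold-generated interval |
|---|---|---|
| $b<b_\infty$ | $T$ | bounded below |
| $b_\infty<b<b_1$ | $T$ | $T^{-1/\kappa}$, $\kappa>1$ |
| $b=b_1$ | $T\log T$ | $T^{-1}$ |
| $b_1<b<b_0$ | $T^{1/\kappa}$ | $T^{-1/\kappa}$, $\kappa<1$ |
| $b>b_0$ | $e^{(b-b_0+o(1))T}$ | not treated |

*Table 1. Orders in probability, under the assumptions of Section 2. No admissible node dynamics does worse (Theorem 1), and fast planar oscillators attain them (Theorem 2).*

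The exponent $\kappa$ is Kesten's tail exponent for random linear recursions [7]. Power tails under Markovian switching were established for scalar diffusions in [8], and bursts of the state in switching networks are studied in [9]. The pattern $T$, $T\log T$, $T^{1/\kappa}$ is known for hitting times of random walks in random environments [10]. These results do not give lower bounds here, because the sampling error is not an external input. It is produced by the loop itself, and it can even drive the tracking error exactly to zero. To our knowledge, sharp event counts for Markovian switching networks have not been obtained before.

Section 2 sets up the model and the rates. Sections 3 and 4 prove the upper and lower bounds. Section 5 computes two examples, Section 6 discusses the scope of the results, and Section 7 concludes.

## 2. Problem formulation

Let $\sigma_t$ be a right-continuous irreducible Markov chain on $\{1,\dots,N\}$, with generator $Q=[q_{uv}]$ and natural filtration $\mathcal F_t$. We write $\mathbb P_u,\mathbb E_u$ when $\sigma_0=u$, and put $q=\max_u|q_{uu}|$. The number $S(t)$ of switches in $(0,t]$ is dominated by a Poisson process of rate $q$. Put $S_k=S(k+1)-S(k)$.

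In mode $u$, let $L(u)$ be the Laplacian of an undirected graph on $m$ nodes with nonnegative weights, and let $D(u)$ be the diagonal indicator matrix of the pinned set. Put $H(u)=L(u)+\epsilon D(u)$ with $\epsilon>0$. The node states are $x_i\in\mathbb R^d$, the target solves $\dot s=f(s)$, and $\hat x_i=x_i-s$. The system is

$$
\dot x_i=f(x_i)-c\,\bar w_i(t),\qquad w_i(t)=\sum_jH_{ij}(\sigma_t)\hat x_j(t), \tag{1}
$$

where $c>0$ and $\bar w_i(t)=w_i(t_k^i)$ for $t_k^i\le t<t_{k+1}^i$. Given $a,b>0$, the event times are $t_0^i=0$ and

$$
t_{k+1}^i=\inf\{t>t_k^i:\ |w_i(t)-w_i(t_k^i)|\ge ae^{-bt}\ \text{ or }\ \sigma_t\ne\sigma_{t-}\}. \tag{2}
$$

This is the rule of [5, Theorem 1(2)] with identity inner coupling, combined with the refresh at switches used in [5, Section 4]. The sampling error $z_i=w_i-\bar w_i$ satisfies $|z_i(t)|\le ae^{-bt}$.

Here $|\cdot|$ is the Euclidean norm. We use $\|x\|=\max_i|x_i|$ for network vectors and the maximal absolute row sum for matrices. Put $h=\max_u\|H(u)\|$. The letter $C$ denotes deterministic positive constants that may change from line to line and never depend on time or on a level $r$.

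**Definition 1.** For $\alpha\ge0$, the class $\mathcal Q_\alpha$ consists of the globally Lipschitz maps $f$ with $(\xi-\xi')^\top(f(\xi)-f(\xi'))\le\alpha|\xi-\xi'|^2$ for all $\xi,\xi'$.

In the notation of [5], these are the Lipschitz members of QUAD$(I,(\alpha+\beta)I,\beta)$.

**Definition 2.** Let $Z_k$ be the number of events of all nodes in $(k,k+1]$. For integer $T$, the *count* and the *peak load* are
$$\mathcal N(T)=\sum_{k<T}Z_k,\qquad K(T)=\max_{k<T}Z_k .$$
Let $\Delta(T)$ be the length of the shortest inter-event interval of a node in $[0,T]$ that is ended by the threshold, with $\Delta(T)=\infty$ if there is none.

We write $Y_T=O_P(g_T)$ if $\lim_{A\to\infty}\limsup_T\mathbb P(Y_T>Ag_T)=0$. We write $Y_T\asymp_P g_T$ if the same also holds for $\mathbb P(Y_T<g_T/A)$.

The following assumption is in force throughout.

**Assumption 1.** The matrices $H(u)$ are not all equal, and their only common invariant subspaces are $\{0\}$ and $\mathbb R^m$.

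For example, it holds when a single pin visits all nodes of a fixed connected graph with $m\ge2$. The differences $H(u)-H(v)$ then force an invariant subspace to be a coordinate subspace, and connectivity makes it trivial.

Let $\Psi_t$ be the transition matrix from $0$ to $t$ of $\dot v=(\alpha I-cH(\sigma_t))v$. For $p>0$ define

$$
\begin{gathered}
b_p=-\lim_{t\to\infty}\frac{1}{pt}\log\max_u\mathbb E_u\|\Psi_t\|^p,\qquad
b_0=-\lim_{t\to\infty}\frac1t\log\|\Psi_t\|,\\
b_\infty=c\min_u\lambda_{\min}(H(u))-\alpha .
\end{gathered}
$$

The first limit exists by submultiplicativity. The second exists almost surely and is constant by the Furstenberg–Kesten theorem [11]. Almost sure statements pass from the stationary chain to each $\mathbb P_u$, since every mode has positive stationary probability.

Put $B(u)=(\alpha+b)I-cH(u)$. Let $\Phi(t,t')$ be the transition matrix of $B(\sigma_t)$, which is entrywise nonnegative, and write $\Phi_t=\Phi(t,0)=e^{bt}\Psi_t$. Its $p$th moment exponent is
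$$\Lambda(p)=p(b-b_p).$$
In the rest of this section $b$ may be any real number.

We shall use the following *steering property*. Given a piecewise constant mode signal on $[0,\ell]$, modes $u,u'$ and $\eta>0$, with positive $\mathbb P_u$-probability all of the following hold:

- $\sigma$ differs from the signal on a set of measure at most $\eta$;
- every subinterval of length $\eta$ contains a switch;
- $\sigma_\ell=u'$.

To see this, insert very short admissible sequences of jumps into the signal, which is possible by irreducibility, and note that the jump times have a positive joint density. On this event $\Phi_\ell$ is within $C\eta$ of the transition matrix of the signal, with $C$ depending on $\ell$.

The next two lemmas adapt the quasi-multiplicativity argument for irreducible families of matrices, as in [12].

**Lemma 1.** *There are $c_0>0$, matrices $W_1,\dots,W_J$ and times $\theta_j\in(0,1]$ such that*
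$$\max_j|gW_jv|\ge2c_0\|g\|\|v\|$$
*for all real rows $g$ and all $v\in\mathbb C^m$, and such that each event $E_j(u')=\{\sigma_{\theta_j}=u',\ \|\Phi_{\theta_j}-W_j\|\le c_0\}$ has positive probability under every $\mathbb P_u$.*

*Proof.* Consider the span of the products $e^{t_1B(u_1)}\cdots e^{t_kB(u_k)}$ with $t_i>0$ and $\sum t_i\le1$. Differentiating at zero shows that it contains the unital algebra generated by the $H(u)$. Choose a basis $W_j$ among these products, and let $\theta_j$ be their durations.

By Assumption 1, this algebra maps every nonzero real vector onto $\mathbb R^m$. Apply this to the real or imaginary part of $v$ and use compactness to obtain $c_0$. The last claim is the steering property. ∎

**Lemma 2.** *For each $p>0$ there is $C$ such that, for all $t,u$ and all $v\in\mathbb C^m$ with $\|v\|=1$,*
$$C^{-1}e^{\Lambda(p)t}\le\mathbb E_u\|\Phi_tv\|^p\le\mathbb E_u\|\Phi_t\|^p\le Ce^{\Lambda(p)t}.$$

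*Proof.* Let $\varphi(t)=\max_u\mathbb E_u\|\Phi_t\|^p$ and $\psi(t)=\min_{u,\|v\|=1}\mathbb E_u\|\Phi_tv\|^p$. Fix $t$ and $v$, and let $u'$ attain $\varphi(t)$. Applying Lemma 1 to the largest row of $\Phi_t$, we find $j$ with
$$\mathbb E_{u'}\big[\|\Phi_t\|^p;\ \|\Phi_tW_jv\|\ge2c_0\|\Phi_t\|\big]\ge\varphi(t)/J .$$
The Markov property at $\theta_j$ gives
$$\mathbb E_u\|\Phi_{t+\theta_j}v\|^p\ge\mathbb P_u(E_j(u'))\,c_0^p\,\varphi(t)/J.$$
Since $\|\Phi_{t+\theta_j}v\|\le C\|\Phi_tv\|$, we get $\psi\le\varphi\le C\psi$. So both functions have exponent $\Lambda(p)$. As $\psi$ is supermultiplicative and $\varphi$ is submultiplicative, $\psi(t)\le e^{\Lambda(p)t}\le\varphi(t)$. ∎

**Proposition 1.**

1. *The number $-b_1$ is the largest real part of an eigenvalue of*
$$\mathcal M=Q\otimes I_m+\alpha I-c\,\mathrm{diag}(H(1),\dots,H(N)).$$
2. *$b_\infty<b_1<b_0$.*
3. *If $b_\infty<b<b_0$, then $\Lambda$ has a unique positive zero $\kappa$, and $\Lambda<0$ on $(0,\kappa)$. The sign of $\kappa-1$ is that of $b_1-b$.*

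*Proof.* (1) This is the mean-stability formula for positive jump systems [13]. Since $\Psi_t\ge0$, its norm is comparable to $\mathbf 1^\top\Psi_t\mathbf 1$. By the backward equation, the stacked vectors $\mathbb E_u\Psi_t^\top\mathbf 1$ equal $e^{t\mathcal M}\mathbf 1$, and $e^{t\mathcal M}\ge0$.

(3) Hölder's inequality shows that $\Lambda$ is convex, with $\Lambda(0)=0$. Jensen's inequality and the event of staying in the slowest mode give, respectively,
$$\Lambda(p)\ge p(b-b_0),\qquad\Lambda(p)\ge p(b-b_\infty)-q. \tag{3}$$
Thus $\Lambda(p)\to\infty$ if $b>b_\infty$. If $b<b_0$, bounded convergence gives an $\ell$ with $\mathbb E_u\log\|\Phi_\ell\|<0$ for all $u$. Then $\max_u\mathbb E_u\|\Phi_\ell\|^p<1$, and hence $\Lambda(p)<0$, for small $p$. Finally, $\Lambda(1)=b-b_1$.

(2) Take $b=b_\infty$. The $B(u)$ are negative semidefinite, and their common kernel is zero by Assumption 1. Hence $e^{B(1)}\cdots e^{B(N)}$ is a strict Euclidean contraction. Since $\|\Phi_N\|_2\le1$ always, steering gives $\mathbb E_u\|\Phi_N\|_2<1$ for all $u$. Thus $b_\infty<b_1$.

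By (3), $b_1\le b_0$. Suppose that $b=b_1=b_0$, so that $\Lambda(1/2)=\Lambda(1)=0$. Put $Y_k=\|\Phi_k\mathbf 1\|$. Lemma 2, applied at the first passage above $r$, gives
$$C\ge\mathbb EY_n\ge C^{-1}r\,\mathbb P(\max_{k\le n}Y_k\ge r).$$
So $\sup_kY_k<\infty$ almost surely.

On the other hand, Lemma 2 and the Paley–Zygmund inequality give $\eta>0$ with $\mathbb P(Y_k\ge\eta)\ge\eta$ for all $k$. Hence $Y_k\ge\eta$ infinitely often with positive probability. At each such time, the conditional probability of later exceeding a given $r$ is bounded below. This follows from Lemma 2 with $\Lambda(p)>0$ and the deterministic bound $\|\Phi_\ell\|\le e^{C\ell}$. Lévy's zero–one law then gives $\sup_kY_k=\infty$ with positive probability, a contradiction. ∎

## 3. Upper bounds

The idea is to measure the tracking error in units of the threshold. In these units the sampling error is a bounded input, and the event rate is at most proportional to the size of the state.

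Call an adapted process $y$ in $\mathbb C^m$ *forced* if
$$\dot y=B(\sigma_t)y+\zeta(t),\qquad\|\zeta(t)\|\le c .$$
No independence between $\zeta$ and $\sigma$ is assumed. With $y_k=y(k)$, we have
$$\|y_{k+1}-\Phi(k+1,k)y_k\|\le C,\qquad \sup_{[k,k+2]}\|y\|\le C(1+\|y_k\|). \tag{4}$$
Let $\rho$ be the forced process with $\zeta=c\mathbf 1$ and $\rho_i(0)=|\hat x_i(0)|/a$.

**Lemma 3.** *Let $f\in\mathcal Q_\alpha$. Events do not accumulate, and $\|\hat x(t)\|\le ae^{-bt}\|\rho(t)\|$. Moreover,*
$$Z_k\le C(1+\|\rho(k)\|+S_k),\qquad 1/\Delta(T)\le C\big(1+\max_{k<T}\|\rho(k)\|\big).$$

*Proof.* We have $\dot{\hat x}_i=f(x_i)-f(s)-cw_i+cz_i$, and $H_{ij}\le0$ for $j\ne i$. Therefore
$$D^+|\hat x_i|\le\alpha|\hat x_i|-c\sum_jH_{ij}(\sigma_t)|\hat x_j|+cae^{-bt}.$$
The comparison principle for cooperative systems gives the bound on $\hat x$, as long as the solution exists. Since $f$ is Lipschitz, between switches
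$$\|\dot{\hat x}(t)\|+\|\dot w(t)\|\le C\big(\|\hat x(t)\|+ae^{-bt}\big). \tag{5}$$
By (4) and (5), an inter-event interval that starts in $[k,k+1)$ and is ended by the threshold has length at least $1/(C(1+\|\rho(k)\|))$. All remaining claims follow. ∎

The next lemma shows that no adapted bounded input changes the tail of a large excursion by more than a constant factor.

**Lemma 4.** *Let $b_\infty<b<b_0$ and $(\kappa-1)^+<p<\kappa$. There are $1\le R<R_1$ and $C$ such that every forced process, with $\tau=\min\{k\ge0:\|y_k\|\le R\}$, satisfies the following for $r\ge1$:*

*(a) $\mathbb E\tau\le\mathbb E\sum_{k<\tau}\|y_k\|^p\le C\|y_0\|^p$;*

*(b) $\mathbb P(\max_{k<\tau}\|y_k\|\ge r)\le C\|y_0\|^\kappa r^{-\kappa}$;*

*(c) $\mathbb P(\max_{k<\tau}\|y_k\|\ge r)\ge C^{-1}r^{-\kappa}$ if $\|y_0\|\ge R_1$.*

*The same bounds hold conditionally after any integer stopping time.*

*Proof.* For $\nu\in\{p,\kappa\}$ put $F_n^\nu(u,v)=\mathbb E_u\|\Phi_nv\|^\nu$. By Lemma 2, a bounded change of $v$ changes $F^\nu_n$ by at most $Ce^{\Lambda(\nu)n}(1+\|v\|)^{(\nu-1)^+}$. Here we use subadditivity of $x^\nu$ if $\nu\le1$, and the mean value theorem otherwise. So (4) and the Markov property give
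$$\big|\mathbb E[F_n^\nu(\sigma_{k+1},y_{k+1})\mid\mathcal F_k]-F_{n+1}^\nu(\sigma_k,y_k)\big|\le Ce^{\Lambda(\nu)n}(1+\|y_k\|)^{(\nu-1)^+}. \tag{6}$$

Since $\Lambda(p)<0$, the function $V=\sum_{n\ge0}F_n^p$ satisfies $0\le V(u,v)\le C\|v\|^p$. Summing (6) over $n$ gives
$$\mathbb E[V(\sigma_{k+1},y_{k+1})\mid\mathcal F_k]-V(\sigma_k,y_k)\le-\|y_k\|^p+C(1+\|y_k\|)^{(p-1)^+}.$$
Choose $R$ so that the right side is at most $-\frac12\|y_k\|^p$ when $\|y_k\|>R$. Summation up to $\tau$ proves (a).

For (b) and (c) we may assume $R<\|y_0\|<r$, the other cases being trivial. Let $\tau^*\le\tau$ be the first $k$ with $\|y_k\|\notin(R,r)$. Telescope $F^\kappa_{n-k}(\sigma_k,y_k)$ up to $\tau^*\wedge n$. By (6), $\Lambda(\kappa)=0$ and (a), the total expected error is at most $C\|y_0\|^p$.

By Lemma 2, $F_n^\kappa(u,v)$ is comparable to $\|v\|^\kappa$ uniformly in $n$. Also $\|y_{\tau^*\wedge n}\|\le Cr$ by (4). Letting $n\to\infty$, we obtain
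$$C^{-1}\|y_0\|^\kappa-C\|y_0\|^p\le\mathbb E\|y_{\tau^*}\|^\kappa\le C\|y_0\|^\kappa .$$
The middle term lies between $r^\kappa\,\mathbb P(\tau^*<\tau)$ and $R^\kappa+Cr^\kappa\,\mathbb P(\tau^*<\tau)$. This proves (b). It also proves (c), once $R_1$ is so large that the left side exceeds $R^\kappa+1$ for $\|y_0\|\ge R_1$.

The constants do not depend on $\zeta$, $y_0$ or $\sigma_0$, so the conditional version follows from the Markov property. ∎

**Theorem 1.** *Suppose that Assumption 1 holds and $f\in\mathcal Q_\alpha$. For every initial state of (1)–(2), almost surely*
$$\limsup_{t\to\infty}\frac{\log\|\hat x(t)\|}{t}\le-\min(b,b_0),\qquad\limsup_{T\to\infty}\frac{\log\mathcal N(T)}{T}\le(b-b_0)^+. \tag{7}$$
*Moreover:*

1. *If $b<b_1$, then $\mathcal N(T)=O(T)$ almost surely and in mean. If $b<b_\infty$, then also $\inf_T\Delta(T)>0$.*
2. *If $b=b_1$, then $\mathcal N(T)=O_P(T\log T)$.*
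3. *If $b_1<b<b_0$, then $\mathcal N(T)=O_P(T^{1/\kappa})$.*
4. *If $b_\infty<b<b_0$, then $K(T)$ and $1/\Delta(T)$ are $O_P(T^{1/\kappa})$.*
5. *If $b>b_1$, then $\mathbb E\mathcal N(T)\le Ce^{(b-b_1)T}$.*

*The quantities in cases 3 and 4 are almost surely at most $T^{1/\kappa+o(1)}$.*

*Proof.* Variation of constants gives
$$\|\rho(k)\|\le C\sum_{j=0}^k\|\Phi(k,j)\|. \tag{8}$$
Given $\eta>0$, choose an integer $\ell$ such that the stationary mean of $\log\|\Phi_\ell\|$ is below $(b-b_0+\eta)\ell$. Birkhoff's theorem for blocks of length $\ell$ gives, almost surely and uniformly in $j\le k$,
$$\log\|\Phi(k,j)\|\le(b-b_0+\eta)(k-j)+o(k).$$
Together with (8) and Lemma 3, this proves (7).

[Cases 1 and 5.] The bounds in mean follow from (8) and Lemmas 2 and 3. If $b<b_1$, the sequence $G_j=\sum_{k\ge j}\|\Phi(k,j)\|$ is stationary and integrable under the stationary law. Hence, almost surely,
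$$\sum_{k<T}\|\rho(k)\|\le C\sum_{j<T}G_j=O(T).$$
If $b<b_\infty$, then $\rho$ is bounded, because $\|\Phi(t,t')\|_2\le e^{(b-b_\infty)(t-t')}$.

[Cases 2, 3 and 4.] At most $T$ excursions of $\|\rho(k)\|$ above $R$ start before time $T$. By (4), each starts at a bounded height. By Lemma 4(b), it reaches a large level $r$ with probability at most $Cr^{-\kappa}$. Its height is then at most $Cr$, so by Lemma 4(a) it spends a bounded expected number of steps at or above $r$. Thus
$$\sum_{k<T}\mathbb P(\|\rho(k)\|\ge r)\le CTr^{-\kappa},\qquad r>0.$$
By Lemma 3, the same bound holds for $\sum_{k<T}\mathbb P(Z_k\ge r)$, for $\mathbb P(K(T)\ge r)$ and for $\mathbb P(1/\Delta(T)\ge r)$. This proves case 4. For $r\ge1$, truncation gives
$$
\mathbb P(\mathcal N(T)>r)\le\mathbb P(K(T)>r)+\frac1r\sum_{k<T}\mathbb E\min(Z_k,r)\le
\begin{cases}CTr^{-\kappa},&\kappa<1,\\ CT(1+\log r)/r,&\kappa=1.\end{cases}
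$$
This proves cases 2 and 3. For the last assertion, take $r=T^{1/\kappa+\eta}$, apply the Borel–Cantelli lemma along $T=2^j$, and use monotonicity in $T$. ∎

**Remark 1.** With $G=\Gamma=I$, the matrix inequality of [5, Theorem 1] makes $e^{2\beta t}v^\top P(\sigma_t)v$ a supermartingale along $v=\Psi_tv_0$. Hence $b_2\ge\beta$. The inter-event estimate in [5] is stated for a subrange of $b<\beta$. Theorem 1 gives a linear count on the whole range $b<b_1$ and needs no mean-square stability. The next section shows that this range cannot be enlarged.

## 4. Lower bounds

Identify $\mathbb R^2$ with $\mathbb C$ and take
$$f(x)=\mu x,\qquad\mu=\alpha+\mathrm i\omega .$$
This map belongs to $\mathcal Q_\alpha$ for every real $\omega$, and the rates $b_p$ do not depend on $\omega$. The normalized error
$$y(t)=e^{(b-\mathrm i\omega)t}\hat x(t)/a$$
is a forced process, with $\zeta=ce^{(b-\mathrm i\omega)t}z/a$.

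Lemma 4(c) applies once $y$ is large. We need three further facts: a large $y$ causes many events, a moderate $y$ can become large, and $y$ does not linger near zero. We call $\mu$ *regular* if every $M(u)=\mu I-cH(u)$ is invertible. This is automatic when $\omega\ne0$.

**Lemma 5.** *If $\mu$ is regular, then $\mathbb P(Z_k\ge C^{-1}\|y_k\|-C\mid\mathcal F_k)\ge C^{-1}$.*

*Proof.* Choose $\theta\in(0,\frac12]$ such that every $e^{\theta M(u)}-I$ is invertible. This matrix commutes with $H(u)$, and the $H(u)$ have no common nonzero kernel vector. So for some $c_1>0$,
$$\max_u\|H(u)(e^{\theta M(u)}-I)v\|\ge2c_1\|v\|,\qquad v\in\mathbb C^m.$$
Take a maximizing $u$ for $v=\hat x(k)$, and fix a small $\eta\le\frac12$. With conditional probability bounded below, $\sigma=u$ on $[k+\eta,k+\eta+\theta]$.

By (5), $\|\hat x(k+\eta)-\hat x(k)\|\le C\eta(\|\hat x(k)\|+ae^{-bk})$. In mode $u$ we have $\dot{\hat x}=M(u)\hat x+cz$. If $\eta$ is small enough, it follows that
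$$\|w(k+\eta+\theta)-w(k+\eta)\|\ge c_1\|\hat x(k)\|-Cae^{-bk}.$$
If node $i$ has $n$ events in this interval, then $w_i$ changes by at most $(n+2)ae^{-bk}$. Hence $Z_k\ge c_1\|y_k\|-C$. ∎

Sampling errors could conceivably trap $y$ in a bounded region. The chain prevents this, because a run of rapid switches keeps all samples fresh.

**Lemma 6.** *Let $b>b_\infty$ and $0<\delta_0<R_1$. There are an integer $\ell\ge1$ and $\pi_0>0$ such that*
$$\mathbb P(\|y_{k+\ell}\|\ge R_1\mid\mathcal F_k)\ge\pi_0\quad\text{on }\{\delta_0\le\|y_k\|\le R_1\}.$$

*Proof.* By (3), $\Lambda(p)>0$ for some $p$. Lemma 2 then gives an $\ell$ with the following property: for each $v$ with $\delta_0\le\|v\|\le R_1$, some signal of length $\ell$ has a transition matrix $W$ with $\|Wv\|>R_1+1$. By compactness, finitely many signals suffice.

Choose the signal for $v=y_k$ and apply the steering property on $[k,k+\ell]$. On this interval $\|y\|\le C$. Each switch resets $z$ to zero, so (5) gives $\|\zeta\|\le C\eta$ on $[k+\eta,k+\ell]$. Hence $\|y_{k+\ell}-Wy_k\|\le C\eta\le1$ for small $\eta$. ∎

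The frequency enters in the next lemma. A held input is constant while the state rotates, so it cannot cancel a small state.

**Lemma 7.** *Suppose that $\hat x(0)\ne0$ and*
$$\omega\ge30ch\Big(1+\frac q{\alpha+b}\Big). \tag{9}$$
*Then there is a deterministic $\delta_0\in(0,1]$ such that, almost surely,*
$$\liminf_{T\to\infty}\frac1T\#\{k<T:\|y_k\|\ge\delta_0\}\ge\vartheta:=\frac{\alpha+b}{\alpha+b+q}.$$

*Proof.* Put $\delta=1/(4h)$ and $\gamma=15ch/\omega\le\vartheta/2$. Consider an interval $[t_0,t_1]$ with no switch in its interior, on which $\|y\|\le\delta$. Suppose that either all nodes sample at $t_0$ or $\|y(t_0)\|=\delta$. In both cases $|\bar w_i(t_0)|\le5h\|\hat x(t_0)\|$, since in the second case $ae^{-bt_0}=4h\|\hat x(t_0)\|$.

At an event of node $i$ at a time $t\in(t_0,t_1)$, the new held value has modulus at most $\frac14ae^{-bt}$. It differs from the old one by exactly $ae^{-bt}$, so its modulus is at most a third of the old modulus. Consequently the moduli of all values held by node $i$ on $[t_0,t_1)$ sum to at most $\frac{15}2h\|\hat x(t_0)\|$. Now
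$$e^{-\mu(t_1-t_0)}\hat x_i(t_1)=\hat x_i(t_0)-c\int_{t_0}^{t_1}e^{-\mu(t-t_0)}\bar w_i(t)\,dt .$$
Since $\alpha\ge0$, the integral of $e^{-\mu(t-t_0)}$ over any subinterval has modulus at most $2/\omega$. Therefore
$$\|y(t_1)\|\ge(1-\gamma)e^{(\alpha+b)(t_1-t_0)}\|y(t_0)\|. \tag{10}$$

Put $U(t)=(\alpha+b)t-2\gamma S(t)$ and $U^*(t)=\sup_{[0,t]}U$. If $\|y(t)\|<\delta$, go back to the last time at which $\|y\|=\delta$, or to $0$ if there is none. From there, apply (10) between consecutive switches. Since $1-\gamma\ge\max(\frac12,e^{-2\gamma})$, we get
$$\|y(t)\|\ge\tfrac12\min(\delta,\|y(0)\|)\,e^{U(t)-U^*(t)}. \tag{11}$$
This also holds trivially when $\|y(t)\|\ge\delta$.

On $[k,k+1]$ the function $U^*$ increases by at most $\alpha+b$, and it increases only if $U^*(k)-U(k)<\alpha+b$. So the last inequality holds for at least $U(T)/(\alpha+b)$ integers $k<T$. Since $\limsup S(T)/T\le q$,
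$$\liminf_{T\to\infty}\frac{U(T)}{(\alpha+b)T}\ge1-\frac{\vartheta q}{\alpha+b}=\vartheta .$$
By (11), we may take $\delta_0=\frac12e^{-(\alpha+b)}\min(1,\delta,\|y(0)\|)$. ∎

**Theorem 2.** *Suppose that Assumption 1 holds, that $f(x)=(\alpha+\mathrm i\omega)x$ with $\alpha\ge0$ and $\omega$ satisfying (9), and that $\hat x(0)\ne0$.*

1. *If $b<b_1$, then almost surely $\mathcal N(T)/T$ is bounded away from $0$ and $\infty$ for large $T$.*
2. *If $b=b_1$, then $\mathcal N(T)\asymp_PT\log T$.*
3. *If $b_1<b<b_0$, then $\mathcal N(T)\asymp_PT^{1/\kappa}$.*
4. *If $b_\infty<b<b_0$, then $K(T)\asymp_PT^{1/\kappa}$ and $1/\Delta(T)\asymp_PT^{1/\kappa}$.*
5. *If $b>b_1$, then $C^{-1}e^{(b-b_1)T}\le\mathbb E\mathcal N(T)\le Ce^{(b-b_1)T}$ for large $T$.*
6. *If $b>b_0$, then $T^{-1}\log\mathcal N(T)\to b-b_0$ almost surely.*

*The quantities in cases 3 and 4 are almost surely $T^{1/\kappa+o(1)}$. Case 5 holds for every regular $\mu$, without (9).*

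*Proof.* The upper bounds are in Theorem 1. The lower bound in case 1 follows from $\mathcal N(T)\ge S(T)$.

[Cases 2, 3 and 4.] Call an integer time $k$ *good* if $\|y_k\|\ge\delta_0$. With $R$ from Lemma 4, define cycles $[\tau_j,\tau_j')$ by $\tau_0'=0$ and
$$\tau_j=\min\{k\ge\tau_{j-1}':k\text{ is good}\},\qquad\tau_j'=\min\{k\ge\tau_j+\ell:\|y_k\|\le R\}.$$
By (4), the norms $\|y_{\tau_j}\|$ have a bound that does not depend on $\ell$. Enlarge $R_1$ beyond this bound, and take $\ell$ from Lemma 6. All these times are finite by Lemmas 4(a) and 7, and
$$\mathbb E(\tau_j'-\tau_j)\le C. \tag{12}$$

Let $X_j=\max\{Z_k:\tau_j\le k<\tau_j'\}$, which is $\mathcal F_{\tau_{j+1}}$-measurable. Apply Lemma 6 at $\tau_j$, then Lemma 4(c) with level $C(r+C)$, and then Lemma 5 at the first passage above that level. This gives
$$\mathbb P(X_j\ge r\mid\mathcal F_{\tau_j})\ge C^{-1}r^{-\kappa},\qquad r\ge1. \tag{13}$$

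Let $A_T$ be the event that at least $\vartheta T/2$ times before $T$ are good. By Lemma 7, almost surely it holds for all large $T$. If $\tau_n'>T$, every good time before $T$ lies in one of the first $n$ cycles. So (12) and Markov's inequality give
$$\mathbb P(\tau_n'>T,\ A_T)\le Cn/T. \tag{14}$$
For $1\le r^\kappa\le T$, take $n=\lceil(Tr^\kappa)^{1/2}\rceil$. Then (13) and (14) give
$$\mathbb P(K(T)<r,\ A_T)\le Cn/T+e^{-nr^{-\kappa}/C}\le C(r^\kappa/T)^{1/2}.$$
The choice $r=T^{1/\kappa}/A$ proves the lower bound for $K(T)$ in probability. The choice $r=T^{1/\kappa-\eta}$ along $T=2^j$ proves the almost sure bound. Case 3 follows from $\mathcal N\ge K$.

In the window $(k,k+1]$, some node has at least $Z_k/m-S_k$ threshold events. Hence
$$1/\Delta(T)\ge K(T)/m-\max_{k<T}S_k-1.$$
Since $\max_{k<T}S_k=O(\log T)$ almost surely, case 4 follows.

Let $\kappa=1$. By (13), $\sum_{j\le n}X_j$ stochastically dominates a sum of independent nonnegative variables $\xi_j$ with $\mathbb P(\xi_j\ge r)=c_2/r$ for $r\ge1$, where $0<c_2\le1$. The sum $\sum_{j\le n}\min(\xi_j,n)$ has mean at least $c_2n\log n$ and variance at most $Cn^2$. So it exceeds $\frac12c_2n\log n$ with probability tending to one. Taking $n=\lfloor\eta T\rfloor$ in (14) gives
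$$\limsup_{T\to\infty}\mathbb P\big(\mathcal N(T)<\tfrac13c_2\eta\,T\log T\big)\le C\eta ,$$
which proves case 2.

[Case 5.] Variation of constants and Lemma 2 with $p=1$ give, because $b>b_1$,
$$\mathbb E\big[\|y_{k+n}\|\mid\mathcal F_k\big]\ge e^{(b-b_1)n}\big(C^{-1}\|y_k\|-C\big).$$
Choose $R_1>\|y_0\|$ so that the last factor is at least $1$ when $\|y_k\|\ge R_1$. Lemma 6 with $\delta_0=\|y_0\|$ yields $\mathbb E\|y_n\|\ge C^{-1}e^{(b-b_1)n}$ for large $n$. By Lemma 5, $\mathbb EZ_n\ge C^{-1}\mathbb E\|y_n\|-C$. Condition (9) was not used.

[Case 6.] We use Oseledets' theorem [11] in the following form. For a linear differential equation with bounded stationary ergodic coefficients, each singular value of the transition matrix has an almost sure exponential rate, and this is the exact rate of a measurably chosen solution.

The smallest singular value of $(\Phi_t^{-1})^\top$ is $1/\|\Phi_t\|_2$. So there is a random real row $g$ with $\|g\|=1$ and
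$$t^{-1}\log\|g\Phi_t^{-1}\|\to-(b-b_0).$$
In particular $\Xi=\int_0^\infty\|g\Phi_t^{-1}\|\,dt$ is finite. Since $\frac d{dt}(g\Phi_t^{-1}y)=g\Phi_t^{-1}\zeta$, the inequality $|gy(0)|>c\,\Xi$ implies the event
$$\mathcal E=\{\liminf_{t\to\infty}t^{-1}\log\|y(t)\|\ge b-b_0\}.$$

Fix $u'$ and $\Xi_0$ with $\mathbb P_{u'}(\Xi\le\Xi_0)\ge\frac12$. By Lemma 1, for each $v$ there is $j$ with
$$\mathbb P_{u'}\big(\Xi\le\Xi_0,\ |gW_jv|\ge2c_0\|v\|\big)\ge1/(2J).$$
Take $v=y_k$. Require $E_j(u')$ for the chain after time $k$, and the displayed event for the chain after time $k+\theta_j$. Then $|gy(k+\theta_j)|\ge c_0\|y_k\|-C$, which exceeds $c\,\Xi_0$ if $\|y_k\|\ge R_1$ and $R_1$ is large.

Together with Lemma 6, this shows that $\mathbb P(\mathcal E\mid\mathcal F_k)$ is bounded below by a positive constant at all good times. There are infinitely many good times, so Lévy's zero–one law gives $\mathbb P(\mathcal E)=1$.

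Finally, the inequality of Lemma 5 fails for all $k\in[T-\sqrt T,T)$ with probability at most $(1-C^{-1})^{\lfloor\sqrt T\rfloor}$. This is summable in $T$. Hence $\liminf T^{-1}\log\mathcal N(T)\ge b-b_0$ almost surely. ∎

**Remark 2.** Under Assumption 1, rule (2) has a linear count for all $f\in\mathcal Q_\alpha$ if and only if $b<b_1$. By Proposition 1, this means that the $mN\times mN$ matrix $\mathcal M+bI$ is Hurwitz. For $b_1<b<b_0$, the oscillators have an almost surely polynomial count whose mean is exponential.

## 5. Examples

### 5.1. An intermittent pin

Take one node with $\alpha=1$ and $c\epsilon=8$, and let the pin switch on and off at rate $3$. Then $-pb_p$ is the largest eigenvalue of $Q+p\,\mathrm{diag}(1,-7)$, namely $-3p-3+\sqrt{9+16p^2}$. Hence
$$b_\infty=-1,\qquad b_1=1,\qquad b_0=3,\qquad\kappa=\frac{6(3-b)}{(1+b)(7-b)} .$$
The matrix inequality of [5] holds with $\beta=0.2$, taking $P=5$ in the unpinned mode and $P=1$ in the pinned one. That stability condition accepts every value of $b$ in Table 2. Condition (9) holds for $\omega\ge960$.

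| $b$ | $\mathcal N(T)$ | $\mathbb E\mathcal N(T)$ | $\Delta(T)$ |
|---|---|---|---|
| $0.2$ | $T$ | $T$ | $T^{-17/35}$ |
| $2$ | $T^{5/2}$ | $e^{T}$ | $T^{-5/2}$ |
| $4$ | $e^{(1+o(1))T}$ | $e^{3T}$ | not treated |

*Table 2. Orders for the intermittently pinned oscillator.*

### 5.2. A moving pin

Take the complete graph on $m\ge2$ nodes with unit weights, and one pin that jumps to each other node at rate $\nu$. By symmetry, the Perron vector of $\mathcal M$ takes one value at the pinned node and another elsewhere. The resulting $2\times2$ problem gives
$$b_1=\chi(c+\nu)-\alpha,\qquad b_\infty=\chi(c)-\alpha,$$
where
$$\chi(x)=\tfrac12\Big(c\epsilon+mx-\sqrt{(c\epsilon+mx)^2-4c\epsilon x}\Big).$$
If $\alpha<\chi(c)$, every mode stabilizes the network, and all modes do so at the same rate. Every row of Table 1 nevertheless occurs. Thus the polynomial phase does not require an unstable mode.

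## 6. Strengths, limitations and directions of future research

The results in [4, 5] give sufficient conditions for events not to accumulate. Theorems 1 and 2 give matching bounds on their number and spacing, on every network satisfying Assumption 1. The boundary of the linear phase is found from a single eigenvalue.

There are several limitations. First, the pathwise lower bounds are proved only for fast oscillators, and some restriction is necessary. Take $m=1$ and $f=0$, and start in a pinned mode with $\epsilon|\hat x(0)|=ae^{-b/(c\epsilon)}$. With positive probability, the first event occurs at time $1/(c\epsilon)$, exactly when $\hat x=0$. No threshold event follows it. We do not know whether the lower bounds hold for typical scalar nodes.

Second, Lemmas 6 and 7 use the refresh at switches, which the continuous-monitoring rule of [5] does not impose. Without it, the upper bounds on $\mathcal N$ and $K$ remain valid, since each switch affects only one inter-event interval per node. Case 5 of Theorem 2 also remains valid when $\|\hat x(0)\|/a$ is large, since Lemma 6 is then unnecessary. The other lower bounds are not proved for that variant.

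Third, directed graphs, general inner couplings and the exact order at $b=b_0$ are not treated. The analogy with [10] suggests a stable limit law for $\mathcal N(T)/T^{1/\kappa}$ when $\kappa<1$, which we leave open.

## 7. Conclusions

For rule (2) under Assumption 1, the worst-case number of events over Lipschitz QUAD nodes is linear exactly when the threshold decays more slowly than the first moment of the comparison system. It is of order $T\log T$ at that rate, polynomial between that rate and the almost sure rate, and exponential beyond. A guaranteed positive inter-event time is lost earlier, as soon as the threshold is faster than the slowest mode.
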